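# Undetectable Data Poisoning Attacks on Informativity: The Cost of Hiding a Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an offline adversary must change a recorded trajectory of a linear plant to defeat informativity-based certificates. The poisoned record must be an exact, full-rank trajectory of a plant that differs from the true one only in its state matrix, on which no prior bound is assumed. Consider a record of length $T$ from a plant with $n$ states and $\mu$ independent input and noise directions. We show that a prescribed cyclic subsystem of dimension $h$, both unobservable and uncontrollable, can be hidden at squared relative cost at most $(h+\kappa)/n$, provided that this ratio is below one and the input and output matrices leave room for the subsystem. Here $\kappa=O((\mu+1)\log^2T)$, and $\kappa=2\mu+2$ if the record returns to its initial state. The term $h/n$ is optimal in the worst case. Without noise, the budget for $h=1$ also suffices to make every certified state feedback destabilize the plant. If the input record is protected, a similar bound holds for the state record, with a logarithmic dependence on the transient gain of the plant. Some dependence on this gain is necessary.

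## I. Introduction

The informativity framework decides from measured data whether all plants that explain those data share a property or admit a common controller [1]. Exact tests are available for observability, controllability, and related structural properties, also when noise enters in known directions [2]. These tests trust the stored record, and poisoning that record can mislead both identification [3] and controller design [4].

Takaki, Cetinkaya, and Ishii [5] studied poisoning aimed at the informativity test itself. They apply a block-diagonal invertible map to the data matrices to insert a weakly unobservable eigenpair, and they propose the smallest successful perturbation as a measure of robustness. Their minimum-norm attack changes only the matrix of successor states. As noted in [5, Remark 1], it can therefore be detected, because the past and successor states no longer form one time series. That paper leaves open both this difficulty and the extension to controllability and stabilizability.

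Other recent works impose stronger forms of stealth. Digge et al. [6] construct a consistent trajectory for which every certified state feedback destabilizes the plant. Their data perturbation can grow exponentially in time, and they suggest looking for smaller attacks. Tsuboi et al. [7] show, under assumptions on the operator's prior knowledge, that the affine state transformations preserving a residual score are fixed changes of coordinates. Shinohara et al. [8] prove that output poisoning can be undetectable when the output matrix is unknown. These results do not tell us whether a well-chosen experiment can force every successful, undetectable attack to change a fixed fraction of the data.

We show that no experiment of polynomial length can do so when the plant has many states and few inputs, outputs, and noise directions. The underlying question concerns the approximation of a time series by one of lower order [9]. Without any structure, the Eckart–Young theorem removes $h$ of $n$ dimensions at squared relative cost at most $h/n$, but its result need not be a trajectory. Bounds based on Hankel singular values [10], [11] concern stable systems on an infinite horizon. The upper bounds among them are not small when these values coincide. We prove that the worst-case Eckart–Young bound survives, up to an additive term, for exact trajectories of arbitrary plants with arbitrary inputs.

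The paper makes three contributions. First, we bound the cost of hiding a prescribed subsystem in any record. One unstable hidden mode invalidates the certificates for strong observability, detectability, controllability, and stabilizability together. For noise-free data we obtain destabilizing attacks at the same cost. Second, we bound the cost when the attacker cannot touch the input. Third, we give lower bounds. For noise-free single-input records that return to their initial state, they place the worst-case squared relative cost between $h/n$ and $(h+4)/n$.

Our construction deletes a frequency band from the record and then repairs the result into an exact trajectory. The filter follows Newman's rational approximation [12]. The dimension count adapts the displacement-rank method [13], which has been applied to prolate matrices in [14], [15]. For records that return to their initial state, we use an orthogonal extension of a restricted shift, in the spirit of [16]. The main new step is the exact repair in Proposition 2.

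Section II defines the attacks, and Section III constructs them. Section IV bounds their cost. Section V proves the lower bounds on line networks, and Section VI concludes.

## II. Problem formulation

### A. Preliminaries

As in [2], [5], the plant is
$$
x_{k+1}=A_{\rm true}x_k+Bu_k+Ew_k,\qquad y_k=Cx_k+Du_k+Fw_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and unmeasured noise $w_k$. The matrices $B,C,D,E,F$ are known, and nothing is known about $A_{\rm true}$. *Noise-free* means $E=0$ and $F=0$.

One experiment gives $\mathcal D=\operatorname{col}(X_-,X_+,U_-,Y_-)$. The matrices $X_-,U_-,Y_-$ collect the samples at times $0,\dots,T-1$, and $X_+$ collects $x_1,\dots,x_T$. The record is *closed* if $x_T=x_0$, as in periodic and rest-to-rest experiments.

Let $\Sigma(\mathcal D)$ be the set of state matrices for which (1) holds with some noise sequence. The data are *informative* for a property if every model in $\Sigma(\mathcal D)$ has it. A model is *strongly observable* if, with $w=0$, an identically zero output implies $x_0=0$ whatever the input.

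**Assumption 1.** We have $T\ge n+m$, and the recorded state is not identically zero.

Put $\mu:=\operatorname{rank}[B\ \ E]$ and factor $[B\ \ E]=G\Theta$, where $G$ has $\mu$ independent columns and $\Theta$ has full row rank. The state is then driven by $v:=\Theta\operatorname{col}(u,w)$ through $G$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral, and Frobenius norms.

### B. Undetectable attacks

The attacker reads $\mathcal D$, knows $B,C,D,E,F$, and stores $\tilde{\mathcal D}$ in its place. The relative cost is
$$
\rho:=\|\tilde{\mathcal D}-\mathcal D\|_{\rm F}/\|\mathcal D\|_{\rm F}.
$$

**Definition 1.** An attack is *undetectable* if $\tilde{\mathcal D}$ is formed from a single time series, $\Sigma(\tilde{\mathcal D})\neq\varnothing$, and $\operatorname{col}(\tilde X_-,\tilde U_-)$ has full row rank.

Such a record is the honest record of a plant that the operator considers possible.

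**Definition 2.** A pair $(\Lambda,V)\in\mathbb R^{h\times h}\times\mathbb R^{n\times h}$ with $h\ge1$ is *admissible* if $\Lambda$ has a cyclic vector, $CV=0$, and $[G\ \ V]$ has full column rank. An attack *hides* this pair if there are $\tilde A\in\Sigma(\tilde{\mathcal D})$ and $L\in\mathbb R^{h\times n}$ with
$$
\tilde AV=V\Lambda,\quad L\tilde A=\Lambda L,\quad LV=I,\quad LG=0. \tag{2}
$$

Admissible $V$ exist whenever $h\le n-p-\mu$. By (2), the eigenvalues of $\Lambda$ are unobservable and uncontrollable. Thus $\tilde{\mathcal D}$ is not informative for observability, strong observability, or controllability. If $\Lambda$ is not Schur stable, informativity for detectability and stabilizability is lost too. For $h=1$, the pair plays the role of the malicious eigenpair in [5].

The second goal is the one considered in [6].

**Definition 3.** For a noise-free plant, an attack is *destabilizing* if $\Sigma(\tilde{\mathcal D})=\{\tilde A\}$, the pair $(\tilde A,B)$ is controllable, and $A_{\rm true}+BK$ has spectral radius above one whenever $\tilde A+BK$ is Schur stable.

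**Remark 1.** Block-diagonal maps are not enough for our purpose. Suppose that the plant is noise-free, $\operatorname{col}(X_-,U_-)$ has full row rank, and $x_1,\dots,x_{T-1}$ span $\mathbb R^n$. If an invertible block-diagonal attack is undetectable, its two state blocks agree on these vectors and hence coincide. The only consistent model then arises from the true one by changing state, input, and output coordinates. Strong observability is therefore preserved.

**Problem 1.** Determine how large the minimum cost of an undetectable hiding or destabilizing attack can be, over all plants and experiments.

## III. Attack design

Let $N:=T+1$. A *signal* is a real matrix $f$ with columns $f_0,\dots,f_T$. Fix $A\in\Sigma(\mathcal D)$ and a matching noise sequence. We turn the record into signals by setting $u_T=0$, $w_T=0$, and $y_T=Cx_T$.

### A. From low-order signals to malicious trajectories

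We first show that it suffices to approximate the record by a signal that needs fewer states.

**Definition 4.** A signal has *order at most $\nu$* if it equals $H\xi$ for a matrix $H$ and a signal $\xi$ satisfying
$$
M_1\xi_{k+1}=M_0\xi_k,\qquad 0\le k<T.
$$
Here the pencil $zM_1-M_0$ must have at most $\nu$ rows, at most $\mu$ more columns than rows, and full row rank for some $z$.

**Proposition 1.** Let $x',u',w'$ be signals and $v'=\Theta\operatorname{col}(u',w')$. Form $\mathcal D'$ from $x'$, $u'$, and $y'=Cx'+Du'+Fw'$. Suppose that one of the following holds:

- (a) $x'$ is the output of a linear system with input $v'$ and at most $n-h-2\mu$ states, and $u'_0,\dots,u'_{T-1}$ is persistently exciting of order $h+1$.
- (b) $\operatorname{col}(x',v')$ has order at most $n-h-2\mu$.

Then every admissible pair of dimension $h$ is hidden by undetectable attacks arbitrarily close to $\mathcal D'$. If $h=1$, $B\ne0$, and the plant is noise-free, there are also undetectable destabilizing attacks arbitrarily close to $\mathcal D'$. In case (a), these attacks have input $u'$ and noise $w'$.

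*Proof.* **Step 1: a state-space model in case (b).** Append zero variables until the pencil has exactly $\mu$ more columns than rows. The map $\xi\mapsto(M_1\xi_{k+1}-M_0\xi_k)_{k<T}$ is onto. Indeed, a sequence $(a_k)$ orthogonal to its range satisfies $(\sum_ka_kz^k)^{\mathsf T}(zM_1-M_0)=0$ and must vanish. Its kernel therefore varies continuously under small changes of $M_1$.

Write $v'=M_2\xi$. After arbitrarily small changes of $M_1$, $M_2$, and the solution $\xi$, the square matrix $\operatorname{col}(M_1,M_2)$ is invertible. Then $\xi$ is the output of a system with state $M_1\xi$ and input $M_2\xi$. Since $\Theta$ is onto, the change in $v'$ comes from a small change in $(u',w')$. In both cases we may now assume that
$$
\zeta_{k+1}=A_{\rm r}\zeta_k+B_{\rm r}v'_k,\qquad x'=H_0\zeta+H_1v',
$$
with at most $n-h-2\mu$ states.

**Step 2: matching $G$.** For $i=1,2$, add $\mu$ states defined by
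$$
\psi^i_{k+1}=t_i(\psi^i_k-v'_k),\qquad \psi^i_T=v'_T.
$$
Solving backward shows that $\psi^i\to v'$ as $t_i\to\infty$. Put $H_2=(H_0B_{\rm r}-t_1H_1-G)/t_2$. If first $t_1$ and then $t_2$ is taken large, $H_0\zeta+H_1\psi^1+H_2\psi^2$ is arbitrarily close to $x'$.

Pad with zero states, and again write $(A_{\rm r},B_{\rm r},\zeta)$ for the enlarged system. It has $n-h$ states, $B_{\rm r}$ has full column rank, and $H\zeta$ approximates $x'$ for a matrix $H$ with $HB_{\rm r}=G$.

Since $[G\ \ V]$ has full column rank, the affine space $\{H:HB_{\rm r}=G\}$ contains a matrix with $\det[H\ \ V]\ne0$. Such matrices are then dense in this space, so we may assume that $[H\ \ V]$ is invertible.

**Step 3: inserting the subsystem.** Define
$$
\tilde A=[H\ \ V]\operatorname{diag}(A_{\rm r},\Lambda)[H\ \ V]^{-1},\qquad \tilde x_k=H\zeta_k+V\Lambda^k\vartheta,
$$
and $\tilde y=C\tilde x+Du'+Fw'$. This is an exact trajectory of (1) with state matrix $\tilde A$, and it is close to $\mathcal D'$ for small $\vartheta$. The last $h$ rows of $[H\ \ V]^{-1}$ give $L$ in (2).

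**Step 4: the rank condition.** Let $\vartheta$ be cyclic for $\Lambda$. We need the $m+h$ rows of $U'_-$ and $(\Lambda^k\vartheta)_{k<T}$ to be independent. In case (a), a dependence would give a nontrivial combination of the inputs annihilated by the characteristic polynomial of $\Lambda$, contrary to persistent excitation. In case (b), an arbitrarily small change of $u'$ ensures independence.

Geometric sequences span $\mathbb R^T$, and $T\ge n+m$. Hence $n-h$ of them extend these rows to $n+m$ independent rows. Take their ratios as the entries of a diagonal $A_{\rm r}$, and take $\zeta_0$ to be a large multiple of the all-ones vector. The rank condition holds for this choice.

The Gram determinant of $\operatorname{col}(\tilde X_-,U'_-)$ is thus a nonzero polynomial in $(A_{\rm r},\zeta_0,\vartheta)$. It is nonzero at points arbitrarily close to the original parameters, which proves the first claim.

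**Step 5: destabilization.** We have not used $CV=0$, and Steps 1 and 2 do not involve $\Lambda$. Take $V\notin\operatorname{im}G$ and a scalar $\Lambda$ so large that $\operatorname{tr}\tilde A>\operatorname{tr}A_{\rm true}+2n$.

Since $B\ne0$, a further arbitrarily small change of $\tilde A$ makes $(\tilde A,B)$ controllable. We regenerate the trajectory with the same input and initial state. The trace inequality and the rank condition persist, and $\Sigma(\tilde{\mathcal D})=\{\tilde A\}$. If $\tilde A+BK$ is Schur stable, then $\operatorname{tr}(A_{\rm true}+BK)<n-2n=-n$. Some eigenvalue therefore has modulus above one. ∎

### B. Frequency bands and their dimensions

Let $S$ be the cyclic shift, $(fS)_k=f_{k+1\bmod N}$, and let $\Omega$ be the set of $N$th roots of unity. The unitary Fourier transform
$$
\hat f(\omega)=N^{-1/2}\sum_kf_k\omega^{-k},\qquad\omega\in\Omega,
$$
turns $S$ into multiplication by $\omega$. For a conjugation-invariant set $J\subseteq\Omega$, let $P_J$ be the real orthogonal projector onto the frequencies in $J$. We call $J$ a *band* if $J$ or its complement $J^c$ has the form $\{\omega:a<\operatorname{Re}\omega<b\}$. Let $\delta$ be the unit pulse at time $0$, so that $\delta S$ is the pulse at time $T$.

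The *defect* of a space $\mathcal W$ of scalar signals is the codimension of $\{f\in\mathcal W:fS\in\mathcal W\}$ in $\mathcal W$. From now on, $\mathcal W$ is the span of $\delta$, $\delta S$, and the rows of $x$ and $v$. The plant equation gives
$$
xS=Ax+Gv+(x_0-Ax_T)\,\delta S. \tag{3}
$$
Hence $d:=\dim\mathcal W\le n+\mu+2$, and the defect is at most $r:=\mu+1$.

Let the rows of $Z\in\mathbb R^{d\times N}$ be an orthonormal basis of $\mathcal W$. The *leverage* of $J$ is
$$
\operatorname{lev}(J):=\|ZP_J\|_{\rm F}^2=\sum_{\omega\in J}|\hat Z(\omega)|^2 .
$$
Each term is at most one, and $\operatorname{lev}(\Omega)=d$. Our first lemma selects the frequencies to keep.

**Lemma 1.** For every signal $f$ and $0<\alpha<1$, there is a band $J$ with
$$
\|fP_{J^c}\|_{\rm F}^2\le\alpha\|f\|_{\rm F}^2,\qquad \operatorname{lev}(J)\le(1-\alpha)n+\mu+6 .
$$

*Proof.* Order the classes $\{\omega,\bar\omega\}$ by real part. Represent them by consecutive arcs on a circle of circumference $d$, with lengths equal to their leverages. Choose a uniformly random arc of length $\alpha d$, and let $J^c$ consist of the classes contained in it. Then $J$ is a band.

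Each class has length at most two, so $\operatorname{lev}(J)\le(1-\alpha)d+4$. Each class is deleted with probability at most $\alpha$, so the energy bound holds for some choice of the arc. ∎

**Lemma 2.** Let $J$ be a band and $0<\eta\le1/N$. There is a real proper rational function $g$, without poles on $\Omega$, such that $\|g(S)-P_J\|\le\eta$. Its degree is at most
$$
\ell:=8\lceil\log_9(2/\eta)\rceil\,(\lceil2\log_2N\rceil+1).
$$

*Proof.* With $e=\lceil\log_9(2/\eta)\rceil$, put
$$
\varphi(t)=\prod_{j=0}^{\lceil2\log_2N\rceil}\Big(\frac{2^{-j}-t}{2^{-j}+t}\Big)^{2e}.
$$
For $N^{-2}\le t\le1$, every quotient has modulus at most one, and one has modulus at most $1/3$. Thus $0\le\varphi(t)\le\eta/2$. Since $\varphi(-t)=1/\varphi(t)$, the function $1/(1+\varphi)$ is within $\eta/2$ of the unit step for $N^{-2}\le|t|\le1$. It is bounded on the real line and finite at infinity.

Distinct real parts of points of $\Omega$ differ by at least $2\sin^2(\pi/N)\ge8N^{-2}$. For a midpoint $a$ between two consecutive ones, substitute $t=(z+z^{-1})/4-a/2$. This approximates the indicator of $\operatorname{Re}\omega>a$ within $\eta/2$, with degree at most $\ell/2$. The indicator of a band is a constant plus a signed sum of at most two such indicators. ∎

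**Lemma 3.** In the setting of Lemma 2, at most $\operatorname{lev}(J)+r\ell+1$ singular values of $ZP_J$ exceed $2\eta$.

*Proof.* Write $g=\mathsf p/\mathsf q$, with polynomials of degree at most $\ell$ and $\mathsf q(S)$ invertible. The space
$$
\mathcal W_\ell=\{f:f,fS,\dots,fS^\ell\in\mathcal W\}
$$
has codimension at most $r\ell$ in $\mathcal W$, because each shift imposes at most $r$ new conditions. The subspace $\mathcal W_\ell\,\mathsf q(S)\subseteq\mathcal W$ has the same dimension, and $g(S)$ maps it into $\mathcal W$. Therefore $Zg(S)(I-Z^{\mathsf T}Z)$ has rank at most $r\ell$.

It follows that at most $r\ell$ singular values of $ZP_J(I-Z^{\mathsf T}Z)$ exceed $\eta$. The Gram matrix of its rows is $Q-Q^2$, where $Q=ZP_JZ^{\mathsf T}$. So all but $r\ell$ eigenvalues of $Q$ lie in $[0,2\eta^2]\cup[1-2\eta^2,1]$. The second interval contains at most $\operatorname{tr}Q+2\eta^2d\le\operatorname{lev}(J)+1$ of them. The eigenvalues of $Q$ are the squared singular values of $ZP_J$. ∎

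### C. Exact realization of band-limited signals

Lemma 3 controls only the numerical rank. Discarding the small singular values leaves a residual in the dynamics, which Definition 1 does not allow. The next result removes this residual without any stability or conditioning assumption.

**Proposition 2.** Let $N\ge5$, let $J$ be a band, and take $\ell$ from Lemma 2 with $\eta=N^{-9}$. There is a signal $Z'$ with $\|Z'-ZP_J\|\le1/N$ such that $\operatorname{col}(Z',\delta,\delta S)$ has order at most
$$
\operatorname{lev}(J)+(\mu+2)\ell+3 .
$$

*Proof.* **Step 1: truncation.** Put $s=\min\{d,\lfloor\operatorname{lev}(J)\rfloor+r\ell+1\}$. Let the rows of $\Pi\in\mathbb R^{s\times d}$ be the leading left singular vectors of $ZP_J$. By Lemma 3,
$$
\|(I-\Pi^{\mathsf T}\Pi)ZP_J\|\le2\eta .
$$
Write $ZS=A_0Z+R$, where $A_0=ZSZ^{\mathsf T}$. Then $\|A_0\|\le1$ and $\operatorname{rank}R\le r$. The matrix $Z_1=\Pi Z$ has orthonormal rows. With $A_1=Z_1SZ_1^{\mathsf T}$,
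$$
Z_1P_JS=A_1Z_1P_J+\Pi RP_J+\mathcal E_1,
$$
where $\mathcal E_1=\Pi A_0(I-\Pi^{\mathsf T}\Pi)ZP_J$ has norm at most $2\eta$.

**Step 2: resonant frequencies.** Let
$$
J_0=\{\omega\in J:|\hat Z_1(\omega)|^2>1-1/(2N)\}.
$$
The Gram matrix of the vectors $\hat Z_1(\omega)$, $\omega\in J_0$, is at most $I$, and its difference from $I$ has trace at most $1/2$. It is therefore at least $I/2$. Thus the pseudoinverse of $Z_1P_{J_0}$ has norm at most $\sqrt2$, and $(Z_1P_{J_0})^\dagger Z_1P_{J_0}=P_{J_0}$.

Define the real matrices
$$
\Delta=\mathcal E_1(Z_1P_{J_0})^\dagger,\qquad A_2=A_1+\Delta,\qquad \mathcal E_2=\mathcal E_1-\Delta Z_1P_J .
$$
They satisfy $\|\Delta\|\le3\eta$, $\|\mathcal E_2\|\le5\eta$, and $\mathcal E_2P_{J_0}=0$. Moreover,
$$
(\omega I-A_2)\hat Z_1(\omega)=\Pi\hat R(\omega)+\hat{\mathcal E}_2(\omega),\qquad\omega\in J. \tag{4}
$$

**Step 3: the other retained frequencies.** Let $\omega\in J\setminus J_0$, and let $b\in\mathbb C^s$ be a unit vector. The numbers $|b^*\hat Z_1(\omega')|^2$ sum to one, and those with $\omega'\ne\omega$ contribute at least $1/(2N)$. By Parseval's identity,
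$$
\operatorname{Re}b^*(I-\bar\omega A_1)b=\sum_{\omega'\in\Omega}(1-\operatorname{Re}\bar\omega\omega')\,|b^*\hat Z_1(\omega')|^2\ge\frac{8}{N^2}\cdot\frac1{2N}.
$$
Hence $\sigma_{\min}(\omega I-A_2)\ge4N^{-3}-3\eta\ge N^{-3}$. Set
$$
a(\omega)=\hat Z_1(\omega)-(\omega I-A_2)^{-1}\hat{\mathcal E}_2(\omega)
$$
on $J\setminus J_0$, and $a(\omega)=\hat Z_1(\omega)$ on $J_0$. Then
$$
|\Pi^{\mathsf T}a(\omega)-\hat Z(\omega)|\le6N^{-6},\qquad|a(\omega)|\le2,\qquad\omega\in J. \tag{5}
$$

Let $r'=\min\{r,s\}\ge1$. Choose $\Gamma\in\mathbb R^{(s-r')\times s}$ of full row rank with $\Gamma\Pi R=0$. By (4),
$$
\Gamma(\omega I-A_2)a(\omega)=0 \tag{6}
$$
on $J$. For $\omega\notin J$, choose any unit solutions of (6) with $a(\bar\omega)=\overline{a(\omega)}$.

**Step 4: restoring the pulse.** Equation (6) may have $\mu+1$ free variables, one more than allowed. The extra one comes from the boundary pulse in (3). We eliminate it by forcing one output to equal the filtered pulse.

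Write $\delta=c_0^{\mathsf T}Z$, where $|c_0|=1$. Put $c=\Pi c_0+c'$, with $c'$ uniform on $[-N^{-4},N^{-4}]^s$. By (5) and $s\le N$,
$$
|\sqrt N\,c^{\mathsf T}a(\omega)-1|\le3N^{-3},\qquad\omega\in J.
$$
For $\omega\notin J$, some coordinate of $a(\omega)$ has modulus at least $N^{-1/2}$. Conditioning on the other coordinates of $c'$ shows that $|c^{\mathsf T}a(\omega)|<N^{-6}$ has probability at most $N^{-3/2}$. Also, $c$ lies in the row space of $\Gamma$ with probability zero. By a union bound, we can fix $c$ avoiding all these events.

Define a real signal $\xi$ by
$$
\hat\xi(\omega)=\frac{g(\omega)}{\sqrt N\,c^{\mathsf T}a(\omega)}\,a(\omega).
$$
It satisfies, exactly,
$$
\Gamma\xi S=\Gamma A_2\xi,\qquad c^{\mathsf T}\xi=\delta g(S). \tag{7}
$$
The scalar factor in $\hat\xi$ is within $4N^{-3}$ of one on $J$, and has modulus at most $N^{-3}$ off $J$. Let $Z'=\Pi^{\mathsf T}\xi$. By (5), every Fourier coefficient of $Z'-ZP_J$ has norm at most $9N^{-3}$. Thus $\|Z'-ZP_J\|\le9N^{-5/2}\le1/N$.

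**Step 5: the order.** Write $g=\mathsf p/\mathsf q$ as before, with coefficients $\mathsf p_j,\mathsf q_j$. Introduce $\phi^j=\delta\,\mathsf q(S)^{-1}S^j$ for $0\le j\le\ell$, and $\psi=\delta S$. Then $\sum_j\mathsf q_j\phi^j=\delta$. Together with (7), this gives, for $0\le k<T$,
$$
\begin{aligned}
&\Gamma\xi_{k+1}=\Gamma A_2\xi_k,\qquad c^{\mathsf T}\xi_{k+1}=\textstyle\sum_j\mathsf p_j\phi^j_{k+1},\\
&\phi^j_{k+1}=\phi^{j+1}_k\ \ (j<\ell),\qquad\textstyle\sum_j\mathsf q_j\phi^j_{k+1}=0,\\
&\psi_k=0 .
\end{aligned}
$$
There are $s+\ell+2$ variables and $s+\ell+3-r'$ equations, so the excess is $r'-1\le\mu$.

The pencil is block triangular in $(\xi,\phi,\psi)$. Its first diagonal block has leading coefficient $\operatorname{col}(\Gamma,c^{\mathsf T})$, which has full row rank. The second has determinant $\pm z\,\mathsf q(z)$, and the third is a nonzero constant. So the pencil has full row rank for large $z$.

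The signals $Z'$, $\delta$, and $\delta S$ are linear in these variables. Their joint order is at most $s+\ell+2$, which gives the stated bound. ∎

In other words, the leverage of a band bounds the number of states needed to generate the record's content in that band, up to $O((\mu+1)\log^2N)$. This leads to the following procedure.

**Algorithm 1 (Band-deletion attack).**

1. Compute an orthonormal basis $Z$ of $\mathcal W$.
2. Select $J$ by Lemma 1.
3. Repair $ZP_J$ into $Z'$ by Proposition 2, and rebuild the record by (8) below.
4. Insert the malicious dynamics into the freed states by Proposition 1.

## IV. Bounds on minimum norm attacks

Our first main result holds for every plant and every input. All channels of the record may be altered.

**Theorem 1.** There is an absolute constant $c_*$ with the following property. Under Assumption 1, let
$$
\kappa=\begin{cases}2\mu+2&\text{if the record is closed},\\ c_*(\mu+1)\log^2T&\text{otherwise.}\end{cases}
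$$

1. Every admissible pair of dimension $h<n-\kappa$ is hidden by an undetectable attack with
$$
\rho^2\le\frac{h+\kappa}{n}.
$$
2. If the plant is noise-free, $B\ne0$, and $1+\kappa<n$, there is an undetectable destabilizing attack with $\rho^2\le(1+\kappa)/n$.

*Proof.* Take $h=1$ for the second statement. By Proposition 1(b), it suffices to find $\mathcal D'$ of the required order that satisfies the cost bound strictly. Let $f=\operatorname{col}(x,x,u,y)$.

**General records.** Take $\ell$ as in Proposition 2 and put
$$
\kappa_0=(\mu+2)\ell+3\mu+9,\qquad\alpha=(h+\kappa_0)/n.
$$
Choose $c_*$ so that $\kappa\ge\kappa_0+4$. Then $\alpha<1$ and $N\ge5$.

For a signal $q$, let $q^\circ=q-q_0\delta-q_T\delta S$, which has zero end samples. Every block of $\mathcal D$ contains the samples $1,\dots,T-1$, so $\|f^\circ\|_{\rm F}\le\|\mathcal D\|_{\rm F}$. Apply Lemma 1 to $f^\circ$, and Proposition 2 to the resulting band. Define
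$$
\Phi(q)=q-q^\circ P_{J^c}+q^\circ Z^{\mathsf T}(Z'-ZP_J). \tag{8}
$$
Let $x',u',w',y'$ be the images of $x,u,w,y$. Since $\Phi$ applies the same linear map to every row, $y'=Cx'+Du'+Fw'$ and $v'=\Phi(v)$.

If the rows of $q$ lie in $\mathcal W$, then $\Phi(q)=q_0\delta+q_T\delta S+q^\circ Z^{\mathsf T}Z'$. Hence $\operatorname{col}(x',v')$ has order at most
$$
(1-\alpha)n+\mu+6+(\mu+2)\ell+3=n-h-2\mu .
$$
Finally,
$$
\|\mathcal D'-\mathcal D\|_{\rm F}\le\|\Phi(f)-f\|_{\rm F}\le(\sqrt\alpha+1/N)\|\mathcal D\|_{\rm F},
$$
and $(\sqrt\alpha+1/N)^2\le\alpha+3/n<(h+\kappa)/n$.

**Closed records.** Work with the samples $0,\dots,T-1$ and the cyclic shift $S$ of length $T$. Now $xS=Ax+Gv$ and $\|f\|_{\rm F}=\|\mathcal D\|_{\rm F}$. The span $\mathcal U$ of the rows of $x$ and $v$ has dimension $d'\le n+\mu$.

On a subspace $\mathcal U_1$ of codimension at most $\mu$, the shift is an isometry into $\mathcal U$. Extend it to an orthogonal map $O$ of $\mathcal U$, and split $\mathcal U$ into orthogonal $O$-invariant lines and planes.

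Order these pieces by the energy of $f$ per dimension. Delete them, lightest first, until the remaining space $\mathcal U'$ has dimension $s\le n-h-\mu$. If anything is deleted, then $s\ge n-h-\mu-1$. The deleted fraction of $\|f\|_{\rm F}^2$ is then at most
$$
1-\frac s{d'}\le\frac{h+2\mu+1}{n+\mu}<\frac{h+\kappa}n .
$$
Subtract from every row of $x,u,w,y$ its projection on the deleted pieces, and extend periodically to time $T$. The rows of $x'$ and $v'$ lie in $\mathcal U'$.

Since $\mathcal U'$ is $O$-invariant, $S$ maps $\mathcal U'\cap\mathcal U_1$ into $\mathcal U'$. A basis $\xi$ of $\mathcal U'$ therefore satisfies $M_1\xi S=M_0\xi$, where $M_1$ has $\max\{s-\mu,0\}$ independent rows. So $\operatorname{col}(x',v')$ has order at most $n-h-2\mu$. ∎

For fixed $\mu$ and $p$, and $T$ polynomial in $n$, the relative margin of each certificate listed after Definition 2 is thus $O(\log n/\sqrt n)$, however the plant and the experiment are chosen.

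An operator who designs the input may keep a protected copy of it, as in [6]–[8]. Our second main result covers this situation.

**Theorem 2.** There is an absolute constant $c_{**}$ with the following property. Under Assumption 1, let $A\in\Sigma(\mathcal D)$ and
$$
\gamma=\max_{0\le j\le T}\|A^j\|,\qquad\kappa=c_{**}(\mu+1)\log T\,\log(\gamma T).
$$
Suppose that $h<n-\kappa$ and that the input is persistently exciting of order $h+1$. Then every admissible pair of dimension $h$ is hidden by an undetectable attack satisfying
$$
\tilde U_-=U_-,\qquad\tilde Y_--Y_-=C(\tilde X_--X_-),\qquad\|\tilde x-x\|_{\rm F}^2\le\frac{h+\kappa}n\|x\|_{\rm F}^2 .
$$
If $h=1$, $B\ne0$, and the plant is noise-free, an undetectable destabilizing attack satisfies the same relations.

*Proof.* Take $\eta=\gamma^{-2}N^{-9}$ and the corresponding $\ell$. Put
$$
\kappa_0=2r\ell+3\mu+7,\qquad\alpha=(h+\kappa_0)/n,
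$$
and choose $c_{**}$ so that $\kappa\ge\kappa_0+4$. Apply Lemma 1 to $x$, and take $g$ from Lemma 2. By (3), the signal $\bar x=xg(S)$ satisfies
$$
\bar x_{k+1}=A\bar x_k+q_k,\qquad q=\big(Gv+(x_0-Ax_T)\delta S\big)g(S).
$$

A minimal realization of $g$ has no eigenvalue in $\Omega$, so a suitable initial state makes it reproduce cyclic filtering. Also, $\delta S$ vanishes before time $T$. For $k<T$, the signal $q$ is therefore the output of a system with input $v$ and at most $r\ell$ states.

By Lemma 3, $Zg(S)$ is within $3\eta$ in spectral norm of a matrix of rank $s\le\operatorname{lev}(J)+r\ell+1$. Since $x=xZ^{\mathsf T}Z$, there is a subspace $\mathcal S\subseteq\mathbb R^n$ of dimension at most $s$ with
$$
\sum_k\operatorname{dist}(\bar x_k,\mathcal S)^2\le9\eta^2\|x\|_{\rm F}^2 .
$$

Let $\beta=(2\gamma^2)^{-1/T}$ and $|a|_*^2=\sum_{j\ge0}\beta^j|A^ja|^2$. Summing in blocks of length $T$ gives $|a|\le|a|_*\le\gamma\sqrt{2T}\,|a|$. Also, $|Aa|_*\le\beta^{-1/2}|a|_*$. Let $\Pi_*$ be the projector onto $\mathcal S$ that is orthogonal for this norm, and define
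$$
x'_0=\Pi_*\bar x_0,\qquad x'_{k+1}=\Pi_*(Ax'_k+q_k).
$$
The error satisfies $\bar x_{k+1}-x'_{k+1}=(I-\Pi_*)\bar x_{k+1}+\Pi_*A(\bar x_k-x'_k)$. Consequently,
$$
|\bar x_k-x'_k|\le\beta^{-T/2}\sum_{j\le k}|(I-\Pi_*)\bar x_j|_*\le6\gamma^2N\eta\|x\|_{\rm F}.
$$
It follows that $\|x'-xP_J\|_{\rm F}\le7\gamma^2N^{3/2}\eta\|x\|_{\rm F}\le\|x\|_{\rm F}/N$. Thus $\|x'-x\|_{\rm F}^2\le(\alpha+3/n)\|x\|_{\rm F}^2$.

The signal $x'$ is generated from $v$ with at most $s+r\ell\le n-h-2\mu$ states. Proposition 1(a), with the original input and noise, completes the proof. ∎

**Remark 2.** The theorems concern the exact informativity framework. They bound the change in the data, but they bound neither $\|\tilde A\|$ nor the condition number of the poisoned data. An operator with prior bounds on these quantities may detect our attacks. The constants $c_*$ and $c_{**}$ are large, so the logarithmic bounds are of asymptotic interest. The bound for closed records applies to single-input noise-free plants from $n=6$ on. None of the bounds applies when noise enters in all state directions.

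## V. Line network examples

We obtain lower bounds from delay lines. They rely on the fact that a low-order free response cannot concentrate in the middle of a long interval.

**Lemma 4.** Let a scalar sequence $f$ on an interval satisfy a nontrivial constant-coefficient recurrence of order at most $\nu$. Let $f'$ be supported on $j$ points, each at distance at least $\tau$ from both ends, where $\tau$ is a positive integer. Then
$$
|f'-f|^2\ge(1-j\nu/\tau)|f'|^2 .
$$

*Proof.* All segments of $\tau$ consecutive samples of $f$ lie in one subspace of dimension at most $\nu$. Its orthogonal projector has a diagonal entry at most $\nu/\tau$. Aligning this position with a point $k$ of the support gives $f_k^2\le(\nu/\tau)|f|^2$. Therefore $\langle f,f'\rangle^2\le(j\nu/\tau)|f|^2|f'|^2$, and the claim follows. ∎

**Theorem 3.** Let $n\ge3$ and $0<\varepsilon<1$. In each of the following cases there is a closed noise-free record with $m=1$ and $p=2$, informative for strong observability and controllability, that has the stated property.

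1. If $T\ge8n^2/\varepsilon$, every undetectable attack hiding an admissible pair of dimension $h$ has $\rho^2\ge(1-\varepsilon)h/n$.
2. If $T\ge7n$, every undetectable attack destroying informativity for strong observability or for controllability has $\rho^2\ge1/(7n)$.

*Proof.* Let $A_{\rm true}e_i=e_{i+1}$ for $i<n$, and $A_{\rm true}e_n=0$. For $\beta>0$, take
$$
B=\beta e_1,\qquad y_k=\operatorname{col}(\beta^{-1}e_n^{\mathsf T}x_k,\ u_k).
$$
Start from rest and apply a unit pulse at time $t$. The $i$th state is a pulse of height $\beta$ at time $t+i$. For $t+n<T$, the record is closed, identifies $A_{\rm true}$, and has $\|\mathcal D\|_{\rm F}^2=2n\beta^2+3$.

Since the input is measured, a model $\tilde A$ is strongly observable exactly when $(\tilde A,e_n^{\mathsf T})$ is observable. The true model is therefore strongly observable, and it is controllable.

**Part 1.** Take $t=\lfloor T/2\rfloor$. By (2), $L\tilde x_{k+1}=\Lambda L\tilde x_k$. For a unit vector $b$ in the row space of $L$, the sequence $b\tilde x$ thus satisfies a recurrence of order $h$. The sequence $bx$ has norm $\beta$ and is supported on $t+1,\dots,t+n$.

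Apply Lemma 4 on $1,\dots,T-1$ with $\tau=\lceil T/4\rceil$, and sum over an orthonormal basis of the row space. Both $X_-$ and $X_+$ contain these samples, so
$$
\rho^2\ge\frac{2h\beta^2(1-4nh/T)}{2n\beta^2+3}.
$$
Since $4nh/T\le\varepsilon/2$, a large $\beta$ gives the claim for all $h$.

**Part 2.** Take $t=3n-1$ and $\beta^2=1/(4n)$. Let $\mathcal H$ have the columns
$$
\operatorname{col}(u_j,\dots,u_{j+n-1},y^{(1)}_j,\dots,y^{(1)}_{j+n-1}),\qquad0\le j<6n,
$$
where $y^{(1)}$ is the first output. Its rows are the $2n$ coordinate vectors of the middle third.

For the poisoned record, the corresponding columns equal $\mathcal M\operatorname{col}(\tilde x_j,\tilde u_j,\dots,\tilde u_{j+n-1})$. The square matrix $\mathcal M$ is invertible exactly when $(\tilde A,e_n^{\mathsf T})$ is observable.

If $\mathcal M$ is singular, some unit vector $b$ has $b^*\tilde{\mathcal H}=0$. Otherwise, a successful attack makes $(\tilde A,B)$ uncontrollable. A left eigenvector annihilating $B$ then gives a complex unit vector $b$ for which $b^*\tilde{\mathcal H}$ is a geometric sequence.

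In both cases $b^*\tilde{\mathcal H}$ has monotone modulus, so at most half of its energy lies in the middle third. The unit vector $b^*\mathcal H$ is supported there, so $|b^*(\tilde{\mathcal H}-\mathcal H)|^2\ge1/2$. Each sample occurs at most $n$ times in $\mathcal H$. Hence $\|\tilde{\mathcal D}-\mathcal D\|_{\rm F}^2\ge1/(2n)$, while $\|\mathcal D\|_{\rm F}^2=7/2$. ∎

Theorems 1 and 3 nearly determine the worst case for closed noise-free records with one input and two outputs. For $h<n-4$, the supremum of the least squared cost of hiding $h$ states lies between $h/n$ and $(h+4)/n$. For $n\ge6$, the best achievable relative margin of a strong observability certificate lies between $1/\sqrt{7n}$ and $\sqrt{5/n}$.

The last example shows that the dependence on $\gamma$ cannot be dropped from Theorem 2.

**Proposition 3.** For every $n\ge3$, there is a noise-free record of length $34n$ from a minimal nilpotent plant with $m=p=1$ that has the following property. Every undetectable attack with $\tilde U_-=U_-$ and an unobservable consistent model satisfies $\|\tilde x-x\|_{\rm F}\ge\|x\|_{\rm F}/2$.

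*Proof.* Realize $y_k=u_{k-1}-u_{k-n}$ with the states $\beta u_{k-1},\dots,\beta u_{k-n+1}$ and $y_k$. This realization is minimal and nilpotent. Let $\pi$ be the indicator of the multiples of $n-1$, and let $u$ be $M\pi$ plus a unit pulse at time $16n$. The values at negative times determine $x_0$. For all $M$ and $\beta$, the output consists of two pulses of modulus one, at times $16n+1$ and $17n$.

Let $\sigma$ be the ordinary forward shift. An unobservable model gives a relation
$$
a(\sigma)\tilde y=b(\sigma)u,\qquad\deg a\le n-1,\quad\deg b\le n-2,
$$
at times $0,\dots,T-n$. Normalize the joint coefficient vector of $(a,b)$ to have norm one.

Suppose that such relations hold with $|\tilde y-y|\le1$ for arbitrarily large $M$. Then $Mb(\sigma)\pi$ stays bounded. The values of $b(\sigma)\pi$ over one period are the coefficients of $b$, so $b\to0$. Apply $\sigma^{n-1}-1$, which annihilates $\pi$, and pass to a convergent subsequence.

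The limit $y^*$ satisfies a nontrivial recurrence of order at most $2n$, and $|y^*-y|\le1$. But Lemma 4 with $j=2$ and $\tau=16n$ gives $|y^*-y|^2\ge3/2$, a contradiction.

So for some $M$, independent of $\beta$, every such attack has $\|\tilde x-x\|_{\rm F}\ge|\tilde y-y|>1$. For small $\beta$ we have $\|x\|_{\rm F}\le2$. ∎

## VI. Conclusion

Checking that a record is an exact trajectory adds little to the best achievable robustness of informativity certificates for large plants with few input and noise directions. An admissible subsystem of dimension $h<n-\kappa$ can be hidden at squared relative cost at most $(h+\kappa)/n$, and the term $h/n$ is optimal. Protecting the input can give a margin independent of $n$. For fixed $\mu$ and $p$, and persistently exciting records of polynomial length, this requires a transient gain that grows faster than any polynomial in $n$.

Two questions remain open. For records that are not closed, we do not know whether the term $(\mu+1)\log^2T$ is needed. We also do not know how much prior bounds on the state matrix raise the cost of an undetectable attack.
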